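# Optimal Smoothing of Local Embeddings: an Oracle Inequality and Matching Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

In vertical federated learning, a client sends a nonsmooth embedding to a server whose loss it does not know. The VAFL method of Chen, Jin, Sun and Yin smooths this embedding by adding noise to every neuron. This paper determines how far that step can be improved.

Every 1-Lipschitz map $h$ into $\mathbb R^k$ has a 1-Lipschitz approximation $g$, with $(\pi/\tau)$-Lipschitz derivative, such that at every point
$$\|g(\theta)-h(\theta)\|^2\le4\sum_i\min\{h_i(\theta)^2,\tau^2\}.$$
No dimension or logarithm appears. The bound is minimax optimal, up to an absolute constant, on every range that is closed under shrinking coordinates. In particular, the best product of smoothness and error is of order $\sqrt k$, and of order $\sqrt s$ if at most $s$ outputs are nonzero. For networks of depth $L$ and width $d$, random neurons have optimal product $\Theta(L\sqrt d)$, even with a scalar output. Noise propagated backward from the output attains the optimal $\Theta(L\sqrt s)$.

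## 1 Introduction

In vertical federated learning (FL), several clients hold different features of the same subjects. Each client maps its features to a short embedding, and a server evaluates a loss on the embeddings. Convergence proofs need a Lipschitz gradient, which ReLU embeddings lack.

Chen et al. [1] handle this by *perturbed local embedding*: a random variable is added to every neuron, and the objective is averaged over the noise. Their smoothness constants [1, Theorem 5] grow with the layer widths. More noise improves these constants, but moves the objective away from the original one.

The vertical setting makes this an unusual smoothing problem. The labels and the loss are at the server, so one perturbation must work for every loss. The client therefore has to smooth a *vector-valued* map with many parameters and few outputs. We ask which features of this map determine the cost.

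### 1.1 Prior art

The related work falls into three groups.

**Randomized smoothing.** For a 1-Lipschitz function of $n$ variables, convolution gives smoothness $\beta$ and uniform error $\epsilon$ with $\beta\epsilon=O(\sqrt n)$ [2]. No kernel does better on all such functions [2, 3]. Kornowski and Shamir [4] extend this barrier, up to logarithms, to efficient local black-box methods under an invariance assumption. These results do not cover noise tuned to a given network, and they do not give the dependence on depth.

**Dimension-free smoothing.** Lasry–Lions regularization [5] gives $\beta\epsilon=O(1)$ for scalar functions. Applied to each of $k$ outputs, it gives $O(k)$. Thus $O(\min\{k,\sqrt n\})$ is the best earlier bound that we know. For infinite-dimensional targets, uniformly smooth approximation can fail altogether [6].

Our construction uses the extension theorem of Wells and Le Gruyer [7, 8]. Encoding a Lipschitz map as a partial gradient on a product space is an idea of Azagra, Le Gruyer and Mudarra [9]. Averaging that gradient is modeled on the Steiner point of a convex body. The quantity in our bound is the ideal risk of Donoho and Johnstone [10], and our use of boxes in the lower bound follows [11].

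**Smoothing and perturbing networks.** Jordan et al. [12] replace each ReLU by its average under uniform noise, in order to preserve Goldstein stationary points. Dual propagation [13, 14] is an alternative to backpropagation in which each neuron is nudged in two opposite directions by a backward signal. Our Algorithm 1 is a damped version of that recursion, driven by noise instead of a loss.

### 1.2 This work

The paper has three contributions.

1. An *oracle inequality* for smoothing arbitrary Lipschitz maps, with a matching lower bound (Theorems 1, 4 and 5). It improves $O(k)$ to the optimal $\Theta(\sqrt k)$ and adapts pointwise to sparsity.
2. A *tight bound for random neurons*, valid for every integrable noise law (Theorem 3), and a local perturbation that removes the hidden width from the trade-off (Theorems 2 and 6).
3. A *comparison with privacy*: smoothness costs no more distortion, up to a constant, than Gaussian privacy at the same scale (Theorem 7).

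## 2 Smoothing local embeddings

### 2.1 Problem statement

Fix one client, and write its embedding as $h(\theta)\in\mathbb R^k$. The variable $\theta$ may contain the parameters, the datum, or both. Norms are Euclidean for vectors and spectral for matrices. A map $g$ is *$\beta$-smooth* if
$$\|Dg(\theta)-Dg(\theta')\|\le\beta\|\theta-\theta'\|\quad\text{for all }\theta,\theta'.$$

**Definition 1.** A $(\beta,\epsilon)$-smoothing of $h$ is a $\beta$-smooth map $g$ with $\sup_\theta\|g(\theta)-h(\theta)\|\le\epsilon$.

This definition covers every local perturbation. Suppose the client uploads a random vector $Y_\theta$. If the expected loss is $\beta$-smooth and $\epsilon$-accurate for every linear loss $\langle v,\cdot\rangle$ with $\|v\|=1$, then $g(\theta)=\mathbb EY_\theta$ is a $(\beta,\epsilon)$-smoothing.

Call a nonempty set $K$ *solid* if $z\in K$ implies $(t_iz_i)_i\in K$ for all $t_i\in[0,1]$. Examples include $\mathbb R^k$, sparse vectors, axis-aligned ellipsoids, $\ell_p$ balls, and their nonnegative parts. Define the minimax error
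$$\mathcal E(K,\beta):=\sup_n\ \sup_{\substack{h:\mathbb R^n\to K\\ 1\text{-Lipschitz}}}\ \inf_{g\ \beta\text{-smooth}}\ \sup_\theta\|g(\theta)-h(\theta)\|.$$
It will be expressed through
$$R_\tau(z):=\Big(\sum_i\min\{z_i^2,\tau^2\}\Big)^{1/2},\qquad R_\tau(K):=\sup_{z\in K}R_\tau(z).$$
For a $G$-Lipschitz map, rescaling $\theta$ multiplies the smoothness constants by $G^2$.

### 2.2 Network embeddings

As in [1], a network embedding is
$$u_0=x,\qquad u_l=\sigma_l(w_lu_{l-1}+b_l)\quad(1\le l\le L),\qquad h=u_L.\tag{1}$$

**Assumption 1.** Each $\sigma_l$ acts coordinatewise and is 1-Lipschitz. Each layer has width at most $d$, and $\|w_l\|\le1$.

We compare methods by their smoothness in the bias vector $b=(b_1,\dots,b_L)$. A lower bound in $b$ is also a lower bound in all parameters. The random neurons of [1] produce
$$g(b)=\mathbb E\,h(b+Z),\tag{2}$$
where the law of $Z=(Z_1,\dots,Z_L)$ does not depend on $b$.

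## 3 Lower bound analysis

All proofs are in the supplementary materials.

### 3.1 Lower bounds under arbitrary perturbation

The first two bounds place no restriction on computation.

**Theorem 1.** For every solid $K\subseteq\mathbb R^k$ and $\beta>0$,
$$\mathcal E(K,\beta)\ge\tfrac14R_{2/\beta}(K).$$

For networks, the depth contributes a further factor.

**Theorem 2.** For the ReLU network with $x=0$ and $w_1=\dots=w_L=I_k$, every $(\beta,\epsilon)$-smoothing in $b$ satisfies $\beta\epsilon\ge L\sqrt k/16$.

Theorem 2 also limits every *forward* rule, meaning one that perturbs each layer without looking at later layers. This includes smoothed activations and data-dependent noise. If a linear readout $\langle v,u_L\rangle$ follows, the rule must work for every unit $v$. It therefore pays $L\sqrt d/16$, although the final output is scalar.

### 3.2 Lower bound under random neurons

For the scheme (2), knowing all the weights does not help.

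**Theorem 3.** Let $L\ge3$ and let $d$ be a power of two. There is a ReLU network satisfying Assumption 1, with fixed weights and scalar output, with the following property. For every integrable $Z$, if (2) is a $(\beta,\epsilon)$-smoothing, then
$$\beta\epsilon\ge(L-2)\sqrt d/111.$$
Conversely, Gaussian noise attains $\beta\epsilon\le L\sqrt d$ on every network satisfying Assumption 1.

The noise may be non-centered, correlated across neurons and layers, and chosen for this particular network.

## 4 Dual perturbation: enforcing smoothness and privacy

To avoid the parameter dimension and the hidden width, we put the noise in a variable dual to the embedding.

### 4.1 Local perturbation

Let $T(t)=\operatorname{sgn}(t)(|t|-\tau)_+$ be soft thresholding, applied coordinatewise. Lemma 4 constructs a 1-smooth scalar function $S(\theta,r)$, with $r\in\mathbb R^k$, such that
$$\nabla_rS(\theta,r)=T(h(\theta))\quad\text{whenever }|r_i|\le(\tau-|h_i(\theta)|)_+\text{ for all }i.\tag{3}$$
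The smoothed embedding is
$$g(\theta):=\mathbb E\,\nabla_rS(\theta,\xi).\tag{4}$$
Unless stated otherwise, the coordinates of $\xi$ are independent with density $\tau^{-1}\cos^2(\pi t/(2\tau))$ on $[-\tau,\tau]$. The negative score of this density is
$$\psi_i(\xi)=\frac\pi\tau\tan\frac{\pi\xi_i}{2\tau}.$$

Integration by parts removes the derivative in (4), so $g$ inherits the smoothness of $S$. By (3), noise in an inactive coordinate adds nothing to the error bound.

### 4.2 Enforcing smoothness

The next theorem is the main result.

**Theorem 4.** Let $\Theta$ be any subset of a Hilbert space, and let $h:\Theta\to\mathbb R^k$ be 1-Lipschitz.

(a) For every $\tau>0$, there is a 1-Lipschitz, $(\pi/\tau)$-smooth map $g$ on the whole space such that
$$\|g(\theta)-h(\theta)\|\le2R_\tau(h(\theta))\qquad\text{for all }\theta\in\Theta.$$

(b) For every $c>0$, there is a 1-Lipschitz, $(\sqrt{2/\pi}/c)$-smooth map $g$ with $\|g-h\|\le c\sqrt k$ on $\Theta$.

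Part (a) uses no knowledge of the range, and it is optimal on all solid ranges simultaneously.

**Theorem 5.** (a) For every solid $K\subseteq\mathbb R^k$,
$$\tfrac14R_{2/\beta}(K)\le\mathcal E(K,\beta)\le\pi R_{2/\beta}(K).$$
Moreover, $\tfrac12\sqrt k\le\beta\,\mathcal E(\mathbb R^k,\beta)\le\sqrt{2k/\pi}$.

(b) Let $K\subseteq\ell_2$ be solid. Every Lipschitz map $\ell_2\to K$ is a uniform limit of $\ell_2$-valued maps with globally Lipschitz derivative if and only if $R_\tau(K)\to0$ as $\tau\to0$.

Up to absolute constants, part (a) gives the following rates.

| Range of the embedding | Minimax error |
|---|---|
| $\mathbb R^k$ | $\sqrt k/\beta$ |
| At most $s$ nonzero entries, with varying support | $\sqrt s/\beta$ |
| Unit $\ell_p$ ball, $0<p\le2$ | $\min\{1,\ \beta^{-(1-p/2)},\ \sqrt k/\beta\}$ |

The sparse rate has no factor $\sqrt{\log(k/s)}$, unlike the rate for Gaussian denoising. In infinite dimensions, maps into the unit $\ell_p$ ball can always be smoothed for $p<2$, although this ball is not compact. This fails at $p=2$.

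### 4.3 Implementation for networks

The function $S$ in (3) comes from an extension theorem. For networks, the client can use a computable substitute.

Put $\bar L=L+1$ and $\kappa=1-1/(2\bar L)$. Append a layer with $w_{\bar L}=I$, $b_{\bar L}=0$ and $\sigma_{\bar L}=T$. Given $r$, consider the equations
$$z_l=w_lu_{l-1}+b_l,\qquad q_l=\kappa w_{l+1}^\top p_{l+1}\ \ (l<\bar L),\qquad q_{\bar L}=r,\tag{5a}$$
$$u_l+p_l=\sigma_l(z_l+q_l),\qquad u_l-p_l=\sigma_l(z_l-q_l).\tag{5b}$$
Write $\theta_l=[w_l\ b_l]$ and $\hat u_l=(u_l,1)$. Parameters carry the Euclidean norm of all their entries.

**Algorithm 1: Backward-perturbed local embedding**

1. Run the clean pass (1) through all $\bar L$ layers, set $p_l=0$, and draw $r=\xi$.
2. Repeat until convergence: evaluate (5a) for all layers, then update $(u_l,p_l)$ by (5b).
3. Return $u_{\bar L}$ as a sample of the embedding.
4. For a server gradient $v$ independent of $\xi$, return $\langle v,\psi(\xi)\rangle\,\kappa^{l-\bar L}p_l\hat u_{l-1}^\top$ as a sample of the gradient in $\theta_l$.

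**Theorem 6.** Under Assumption 1, system (5) has a unique solution. Step 2 reaches it to accuracy $\delta R_\tau(h)$ in $O(L\log(2L/\delta))$ sweeps, for $0<\delta<1$. The mean $g=\mathbb Eu_{\bar L}$ satisfies:

- $\|g-h\|\le3R_\tau(h)$ at every point;
- $g$ is $(8\pi\bar L/\tau)$-smooth in $b$;
- $g$ is $(104\pi\bar LB^2/\tau)$-smooth in all parameters, on the set where Assumption 1 holds and the clean activations satisfy $\|\hat u_l\|\le B$ for $0\le l\le L$.

At the solution, Step 4 is unbiased for $\nabla\langle v,g\rangle$.

If at most $s$ outputs are nonzero, then $\beta\epsilon\le24\pi(L+1)\sqrt s$ in the biases. This matches Theorem 2 with $k=s$, and improves on random neurons by a factor of order $\sqrt{d/s}$. All sweeps are local to the client.

### 4.4 Enforcing differential privacy

Two distributions satisfy $\mu$-Gaussian differential privacy ($\mu$-GDP) if they are at least as hard to distinguish as $\mathcal N(0,1)$ and $\mathcal N(\mu,1)$ [15].

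**Theorem 7.** Take $g$ from Theorem 4(b), and upload $Y_\theta=g(\theta)+cZ$ with $Z\sim\mathcal N(0,I_k)$. Then:

- $\mathbb E\|Y_\theta-h(\theta)\|^2\le2kc^2$;
- the laws of $Y_\theta$ and $Y_{\theta'}$ satisfy $(\|\theta-\theta'\|/c)$-GDP;
- $\theta\mapsto\mathbb E\ell(Y_\theta)$ is $(2/c)$-smooth for every 1-Lipschitz loss $\ell$, smooth or not.

Conversely, let $K\subseteq\mathbb R^k$ be solid. If the laws of $Y_z$ and $Y_{z'}$ satisfy $(\|z-z'\|/c)$-GDP for all $z,z'\in K$, then
$$\sup_{z\in K}\mathbb E\|Y_z-z\|^2\ge R_c(K)^2/8.$$

Thus the error $2R_c(K)$ that suffices for smoothness $\pi/c$ is within a constant of an error that privacy already forces.

## 5 Remarks

The constant for $\mathbb R^k$ lies between $1/2$ and $\sqrt{2/\pi}\approx0.80$. We do not determine it, nor the rate for ranges that are not solid.

Our error is uniform in function value, as in the comparison of objectives in [1]. It does not imply closeness of stationary points.

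The smoothness guarantees concern the mean $g$, which Algorithm 1 estimates by sampling. Theorem 7 concerns one upload of the exact map from Theorem 4(b). Repeated uploads require composition.

---

# Supplementary materials

## A Supporting lemmas

The first two lemmas are known.

**Lemma 1** ([7, 8]). Let $E$ be a subset of a Hilbert space $\mathcal H$, and let $f:E\to\mathbb R$ and $G:E\to\mathcal H$. Suppose that for all $y,y'\in E$,
$$f(y')-f(y)-\tfrac12\langle G(y)+G(y'),y'-y\rangle\le\tfrac14\big(\|y-y'\|^2-\|G(y)-G(y')\|^2\big).$$
Then some 1-smooth $S:\mathcal H\to\mathbb R$ satisfies $S=f$ and $\nabla S=G$ on $E$.

**Lemma 2** ([2]). If $\phi:\mathbb R^n\to\mathbb R$ is $G$-Lipschitz and $Z$ is standard Gaussian, then $\mathbb E\phi(\cdot+cZ)$ is $G$-Lipschitz and $(G/c)$-smooth.

We will also use the Taylor bound for a $\beta$-smooth map:
$$\|g(\theta+y)+g(\theta-y)-2g(\theta)\|\le\beta\|y\|^2.\tag{6}$$

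**Lemma 3.** Let $f$ be a vector-valued map on a finite grid $\prod_i\{-a_i,0,a_i\}$. Suppose that for every $i$ and every grid point $t$ with $t_i=0$,
$$|f_i(t+a_ie_i)+f_i(t-a_ie_i)-2f_i(t)|\ge\delta_i\ge0.$$
Then $\max\|f\|\ge\|\delta\|/4$.

*Proof.* Draw the $t_i$ independently from $-a_i,0,a_i$ with probabilities $\frac14,\frac12,\frac14$. Conditioning on the other coordinates gives $\mathbb E|f_i(t)|\ge\delta_i/4$. Hence $\mathbb E\|f(t)\|^2\ge\|\delta\|^2/16$. ∎

**Lemma 4.** For $h$ as in Theorem 4 and every $\tau\ge0$, there is a 1-smooth $S$ satisfying (3) for all $\theta\in\Theta$.

*Proof.* We first prove a scalar inequality. If $|r|\le(\tau-|u|)_+$ and $|r'|\le(\tau-|u'|)_+$, then
$$2\,|(T(u)+T(u'))(r-r')|+(T(u)-T(u'))^2\le(u-u')^2.\tag{7}$$
By symmetry there are three cases.

- If $|u|,|u'|\ge\tau$, then $r=r'=0$, and (7) holds because $T$ is 1-Lipschitz.
- If $|u|,|u'|<\tau$, the left side is zero.
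- If $|u|\ge\tau>|u'|$, then $r=0$ and $T(u')=0$. The left side is at most $(|T(u)|+|r'|)^2\le(|u|-|u'|)^2\le(u-u')^2$.

Let $E$ be the set of pairs $(\theta,r)$ described in (3). On $E$, put $f=0$ and $G(\theta,r)=(0,T(h(\theta)))$. For two points of $E$, write $t=T(h(\theta))$ and $t'=T(h(\theta'))$. Summing (7) over the coordinates gives
$$2|\langle t+t',r-r'\rangle|+\|t-t'\|^2\le\|h(\theta)-h(\theta')\|^2\le\|\theta-\theta'\|^2.$$
This implies the hypothesis of Lemma 1, which supplies $S$. ∎

**Lemma 5.** Let $\xi$ have the cosine-squared density. Suppose $S$ is $C^1$ and $\nabla_\theta S(\cdot,r)$ is $\Lambda$-Lipschitz for every $r$ in the support of $\xi$. Then the map (4) satisfies
$$\nabla\langle v,g(\theta)\rangle=\mathbb E\big[\langle v,\psi(\xi)\rangle\nabla_\theta S(\theta,\xi)\big]\tag{8}$$
and is $(\pi\Lambda/\tau)$-smooth. If instead $S$ is 1-smooth and $\xi\sim\mathcal N(0,c^2I)$, then $g$ is $(\sqrt{2/\pi}/c)$-smooth.

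*Proof.* In both cases the density $\rho$ is $C^1$, and we put $\psi=-\nabla\rho/\rho$. Integration by parts gives $g(\theta)=\mathbb E[S(\theta,\xi)\psi(\xi)]$. Differentiating gives (8). Both steps are justified by compact support in the first case, and by the at most quadratic growth of $S$ and linear growth of $\nabla S$ in the second.

By (8), the smoothness constant is at most $\Lambda\sup_{\|v\|=1}\mathbb E|\langle v,\psi\rangle|$. In the first case the $\psi_i$ are independent and centered, with
$$\mathbb E\psi_i^2=\frac{\pi^2}{\tau^3}\int_{-\tau}^\tau\sin^2\frac{\pi t}{2\tau}\,dt=\frac{\pi^2}{\tau^2}.$$
So the supremum is at most $\pi/\tau$. In the second case $\Lambda=1$ and $\langle v,\psi\rangle\sim\mathcal N(0,c^{-2})$. ∎

## B Lower bounds

### B.1 Proof of Theorem 1

Fix $z\in K$ and put $a_i=\min\{|z_i|,2/\beta\}$. Define $h:\mathbb R^k\to\mathbb R^k$ by
$$h_i(\theta)=\operatorname{sgn}(z_i)\operatorname{dist}(\theta_i,2a_i\mathbb Z),$$
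with $h_i=0$ if $a_i=0$. This map is 1-Lipschitz, and its values lie in $K$ because $K$ is solid. Let $g$ be a $(\beta,\epsilon)$-smoothing of $h$.

We may assume that $g$ has period $2a_i$ in $\theta_i$. To see this, average $g$ over the translations $(2a_ij_i)_i$ with $j\in\{0,\dots,J-1\}^k$. Each average is again a $(\beta,\epsilon)$-smoothing. The averages are uniformly bounded, and so are their derivatives by Taylor's formula. They change by $O(1/J)$ under a shift of one period. By Arzelà–Ascoli, a subsequence converges to a periodic $(\beta,\epsilon)$-smoothing.

If a scalar function $\phi$ is $\beta$-smooth with period $2a$, then
$$|\phi(a)-\phi(0)|=\frac12\Big|\int_0^a\big(\phi'(t)-\phi'(-t)\big)dt\Big|\le\beta\int_0^a\min\{t,a-t\}\,dt=\frac{\beta a^2}4.$$
Consider an edge of the box $\prod_i\{0,a_i\}$ in direction $i$. Along it, $g_i-h_i$ changes by at least $a_i-\beta a_i^2/4\ge a_i/2$. The mean of $(g_i-h_i)^2$ over its two endpoints is therefore at least $a_i^2/16$. Averaging over all vertices and summing over $i$ gives
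$$\epsilon^2\ge\|a\|^2/16=R_{2/\beta}(z)^2/16.\qquad∎$$

### B.2 Proof of Theorem 2

Put $a=L/(2\beta)$. For $t\in\{-a,0,a\}^k$, set every $b_l=t/L$. Then add $a\mathbf 1$ to $b_1$ and subtract it from $b_L$.

For $l<L$ the preactivation is $a\mathbf 1+lt/L\ge0$, so $h=t_+$. Changing $t_i$ by $a$ moves $b$ by $a/\sqrt L$. At $t_i=0$, the second difference of $h_i$ is $a$. By (6), that of $g_i$ is at most $\beta a^2/L=a/2$. Lemma 3 applied to $g-h$ gives $\epsilon\ge a\sqrt k/8=L\sqrt k/(16\beta)$. ∎

### B.3 Proof of Theorem 3

Put $m=L-2$, and let $H$ be an orthogonal Hadamard matrix, with entries $\pm d^{-1/2}$. Take
$$x=0,\qquad w_1=\dots=w_m=I_d,\qquad w_{L-1}=H,\qquad w_L=\mathbf 1^\top/\sqrt d.$$

**Step 1: selecting a readout through the biases.** Fix $t\in\mathbb R^d$, a set $J\subseteq\{1,\dots,d\}$, and $A>0$. Set $b_l=t/m$ for $l\le m$, then add $A\mathbf 1$ to $b_1$ and subtract it from $b_m$. Set $b_{L-1}=A(\mathbf 1_J-\mathbf 1_{J^c})$ and $b_L=A$.

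Let $Y=Z_1+\dots+Z_m$ and $v_J=H^\top\mathbf 1_J/\sqrt d$. For each fixed $Z$ and all large $A$,
$$h(b+Z)=A\big(1+|J|/\sqrt d\big)+\langle v_J,(t+Y)_+\rangle+\zeta_J,$$
where $\zeta_J=\langle\mathbf 1_J,Z_{L-1}\rangle/\sqrt d+Z_L$. Since $|h(b+Z)-h(b)|\le\sum_l\|Z_l\|$, dominated convergence gives, as $A\to\infty$,
$$g(b)-h(b)\to\langle v_J,\nu(t)\rangle+\mathbb E\zeta_J,\qquad \nu_i(t_i):=\mathbb E(t_i+Y_i)_+-(t_i)_+.\tag{9}$$

**Step 2: smoothness forces an error at each neuron.** Fix $i$. Let $J$ be the rows where column $i$ of $H$ has its majority sign, so that $|(v_J)_i|\ge1/2$.

Put $a=m/(4\beta)$. Apply (6) to a change of $\pm a$ in $t_i$ and let $A\to\infty$. The second difference of $\mathbb E(t_i+Y_i)_+$ at zero is then at most $2\beta a^2/m=a/2$. That of $(t_i)_+$ equals $a$. Hence for some $a_i\in\{-a,a\}$,
$$\delta_i:=\nu_i(0)-\nu_i(a_i)\ge a/4.$$

**Step 3: the errors add up.** Given $\omega\in\{\pm1\}^d$, set $(t_i,t_i')=(0,a_i)$ if $\omega_i=1$, and $(a_i,0)$ otherwise. Then $\nu(t)-\nu(t')=(\omega_i\delta_i)_i=:y_\omega$.

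Subtracting the two instances of (9) gives $|\langle v_J,y_\omega\rangle|\le2\epsilon$ for every $J$. Taking $J$ to be the positive entries of $Hy_\omega$, and then the negative ones, yields
$$\|Hy_\omega\|_1\le4\epsilon\sqrt d.$$
For uniform $\omega$, each entry $X$ of $Hy_\omega$ is a Rademacher sum with variance $\|\delta\|^2/d\ge a^2/16$. Since $\mathbb EX^4\le3(\mathbb EX^2)^2$, Hölder's inequality gives $\mathbb E|X|\ge a/(4\sqrt3)$. Therefore
$$\beta\epsilon\ge\frac{m\sqrt d}{64\sqrt3}\ge\frac{m\sqrt d}{111}.$$

**Upper bound.** Take $Z\sim\mathcal N(0,c^2I)$, and let $u_l^0$ be the clean activations. By independence,
$$\mathbb E\|u_l-u_l^0\|^2\le\mathbb E\|u_{l-1}-u_{l-1}^0\|^2+dc^2.$$
Thus $\epsilon\le c\sqrt{Ld}$. The map $h$ is $\sqrt L$-Lipschitz in $b$, so Lemma 2 applied to each $\langle v,h\rangle$ gives $\beta\le\sqrt L/c$. ∎

## C Optimal smoothing

### C.1 Proof of Theorem 4

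Take $S$ from Lemma 4 and $g$ from (4). Since $\nabla S$ is 1-Lipschitz, so is $g$. The smoothness claims follow from Lemma 5.

Let $Q_\theta$ be the box of vectors $r$ in (3). Comparing $\xi$ with its nearest point in $Q_\theta$ gives
$$\|\nabla_rS(\theta,\xi)-T(h(\theta))\|\le\operatorname{dist}(\xi,Q_\theta).$$

For (a), we have $|\xi_i|\le\tau$. The distance to $Q_\theta$ in coordinate $i$ is therefore at most
$$\tau-(\tau-|h_i(\theta)|)_+=\min\{|h_i(\theta)|,\tau\}.$$
So $\operatorname{dist}(\xi,Q_\theta)\le R_\tau(h(\theta))$. Also $\|T(h(\theta))-h(\theta)\|=R_\tau(h(\theta))$, and the claim follows.

For (b), take $\tau=0$ and $\xi\sim\mathcal N(0,c^2I_k)$. Then $T$ is the identity and $Q_\theta=\{0\}$. The error is at most $\mathbb E\|\xi\|\le c\sqrt k$. ∎

### C.2 Proof of Theorem 5

**Part (a).** Combine Theorems 1 and 4, using $R_{\pi/\beta}\le\frac\pi2R_{2/\beta}$.

For the table, $s$-sparse vectors have $R_\tau(K)=\tau\sqrt s$. The unit $\ell_p$ ball has $R_\tau(K)^2\le\min\{1,\tau^{2-p},k\tau^2\}$. For $\tau\le1$, a vector with $\min\{k,\lfloor\tau^{-p}\rfloor\}$ entries equal to $\tau$ attains at least half of this bound. For $\tau>1$, take $e_1$.

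**Part (b), sufficiency.** Rescale the domain so that $h$ is 1-Lipschitz. Apply Theorem 4(a) to its first $k$ coordinates, obtaining $g_k$. At each $\theta$, the vectors $g_k(\theta)$ are bounded and $\|Dg_k(\theta)\|\le1$.

Take their weak and weak-operator limits along one free ultrafilter. The error bound, the Lipschitz bound on $Dg_k$, and the inequality
$$\|g_k(\theta+y)-g_k(\theta)-Dg_k(\theta)y\|\le\frac{\pi}{2\tau}\|y\|^2$$
all pass to the limit by weak lower semicontinuity. The limit is a $(\pi/\tau,\,2R_\tau(K))$-smoothing. Now let $\tau\to0$.

**Part (b), necessity.** Since $R_\tau(K)$ is monotone in $\tau$, we may suppose that $R_\tau(K)>\delta>0$ for all $\tau>0$. For each integer $j\ge1$, choose $z\in K$ and a finitely supported $a$ with
$$0\le a_i\le\min\{|z_i|,1/j\},\qquad\|a\|=\delta.$$
Define
$$h_i^{(j)}(\theta)=\min\{1,(2-\|\theta\|/\delta)_+\}\cdot\operatorname{sgn}(z_i)\min\{|\theta_i|,a_i\}.$$
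This map is 2-Lipschitz, takes values in $K$, and vanishes outside the ball of radius $2\delta$. The terms of $h(\theta)=\sum_jh^{(j)}(\theta-5j\delta e_1)$ have disjoint supports, so $h$ is a Lipschitz map into $K$.

Let $g$ be $\beta$-smooth, and take $j\ge\beta$. On the grid $5j\delta e_1+\prod_i\{-a_i,0,a_i\}$, the second difference of $h_i$ is $2a_i$. That of $g_i$ is at most $\beta a_i^2\le a_i$. Lemma 3 gives $\sup\|g-h\|\ge\delta/4$, whatever the value of $\beta$. ∎

## D Proof of Theorem 6

Write $R=R_\tau(h)$, and let $\Delta$ denote the difference between two states. Use the norm
$$\|(u,p)\|_\kappa^2=\sum_{l=1}^{\bar L}\kappa^l\big(\|u_l\|^2+\|p_l\|^2\big).$$
Note that $\kappa^{\bar L}\ge1/2$ and $1-\sqrt\kappa\ge1/(4\bar L)$.

**Step 1: contraction.** By (5b) and the parallelogram law,
$$\|\Delta u_l\|^2+\|\Delta p_l\|^2\le\|\Delta z_l\|^2+\|\Delta q_l\|^2.\tag{10}$$
By (5a), we have $\Delta z_1=0$ and $\Delta q_{\bar L}=0$, and otherwise
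$$\kappa^l\|\Delta z_l\|^2\le\kappa\cdot\kappa^{l-1}\|\Delta u_{l-1}\|^2,\qquad\kappa^l\|\Delta q_l\|^2\le\kappa\cdot\kappa^{l+1}\|\Delta p_{l+1}\|^2.$$
So one sweep contracts $\|\cdot\|_\kappa$ by the factor $\sqrt\kappa$. It remains a contraction for weights in a neighborhood of those allowed by Assumption 1. The fixed point is therefore unique and locally Lipschitz in $(\theta,r)$.

**Step 2: error.** The clean pass $(z^0,u^0)$, with $p=q=0$, solves (5) for $r=0$. We claim that the solution for any $r$ satisfies
$$\|z_l-z_l^0\|\le\|p_l\|.$$
For $l=1$ the left side is zero. If the claim holds at $l<\bar L$, then (10) gives
$$\|u_l-u_l^0\|\le\|q_l\|\le\|p_{l+1}\|,\tag{11}$$
which proves it at $l+1$. In particular, $\|z_{\bar L}-h\|\le\|p_{\bar L}\|$.

Now let $\|r\|_\infty\le\tau$, and define
$$P(z)=\tfrac12\big(T(z+r)-T(z-r)\big),\qquad U(z)=\tfrac12\big(T(z+r)+T(z-r)\big).$$
The slopes of $T$ lie in $[0,1]$. So each coordinate of $P$ is $\frac12$-Lipschitz, vanishes at zero, and is bounded by $\tau$. Hence $\|P(h)\|\le R$, and
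$$\|p_{\bar L}\|=\|P(z_{\bar L})\|\le R+\tfrac12\|p_{\bar L}\|.$$
This gives $\|p_{\bar L}\|\le2R$.

Each coordinate of $z-U(z)$ is 1-Lipschitz, vanishes at zero, and is bounded by $\tau$. Thus $\|U(h)-h\|\le R$. Since $U$ is 1-Lipschitz and $u_{\bar L}=U(z_{\bar L})$, we obtain $\|u_{\bar L}-h\|\le3R$.

By (5b), $\|p_l\|\le\|q_l\|$. Together with (11), this shows that
$$\|p_l\|\le2R,\qquad\|u_l-u_l^0\|\le2R\qquad(l\le L).\tag{12}$$
The initial state is therefore within $O(\sqrt LR)$ of the solution, and Step 1 gives the stated number of sweeps.

**Step 3: a potential.** Let $\Phi_l(z,q)=\frac12\sum_i\int_{z_i-q_i}^{z_i+q_i}\sigma_l(t)\,dt$. With $q_{\bar L}=r$, define
$$\mathcal L=\sum_{l\le\bar L}\kappa^{l-\bar L}\Big[\Phi_l(z_l,q_l)+\langle p_l,w_lu_{l-1}+b_l-z_l\rangle\Big]-\sum_{l<\bar L}\kappa^{l-\bar L}\langle q_l,u_l\rangle.$$
This function is $C^1$. At the solution of (5), its derivatives vanish in $z_l,p_l$ for $l\le\bar L$ and in $u_l,q_l$ for $l<\bar L$.

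Let $S(\theta,r)$ be its value at that solution. The solution is locally Lipschitz, so its variation contributes only $o(\|\Delta\theta\|+\|\Delta r\|)$ to the variation of $S$. Thus $S$ is $C^1$, with
$$\nabla_rS=u_{\bar L},\qquad\nabla_{b_l}S=\kappa^{l-\bar L}p_l,\qquad\nabla_{\theta_l}S=\kappa^{l-\bar L}p_l\hat u_{l-1}^\top.$$

**Step 4: smoothness.** Fix $r$ with $\|r\|_\infty\le\tau$. Changing only the biases changes the result of one sweep by at most $\|\Delta b\|$. By Step 1, the solution moves by $\|\Delta(u,p)\|_\kappa\le4\bar L\|\Delta b\|$. Since $\kappa^{2(l-\bar L)}\le4\kappa^l$,
$$\|\Delta\nabla_bS\|\le8\bar L\|\Delta b\|.$$

For all parameters, note that $R\le\|h\|\le B$. By (12), $\|p_l\|\le2B$ and $\|\hat u_{l-1}\|\le3B$. A change $\Delta\theta$ therefore changes one sweep from the solution by at most $\sqrt{13}B\|\Delta\theta\|$. Hence
$$\|\Delta(u,p)\|_\kappa\le4\sqrt{13}\,\bar LB\|\Delta\theta\|.$$
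Moreover,
$$\|\Delta(p_l\hat u_{l-1}^\top)\|_F^2\le\big(3B\|\Delta p_l\|+2B\|\Delta u_{l-1}\|\big)^2\le13B^2\big(\|\Delta p_l\|^2+\|\Delta u_{l-1}\|^2\big).$$
Summing over the layers gives
$$\|\Delta\nabla_\theta S\|\le2\sqrt{13}B\,\|\Delta(u,p)\|_\kappa\le104\bar LB^2\|\Delta\theta\|.$$
Lemma 5 now gives both smoothness constants, and (8) gives unbiasedness. ∎

## E Proof of Theorem 7

The mean squared error equals $\|g-h\|^2+kc^2\le2kc^2$. The two uploads are Gaussians with covariance $c^2I$ and means at distance at most $\|\theta-\theta'\|$, which gives the GDP claim.

Let $\ell_c=\mathbb E\ell(\cdot+cZ)$. By Lemma 2, it is 1-Lipschitz and $(1/c)$-smooth. The gradient of the expected loss is $Dg^\top\nabla\ell_c(g)$. Since $\|Dg\|\le1$, its Lipschitz constant is at most $\sqrt{2/\pi}/c+1/c\le2/c$.

For the converse we use Assouad's argument. Fix $z\in K$, put $a_i=\min\{|z_i|,c\}$, and consider the vertices $\prod_i\{0,\operatorname{sgn}(z_i)a_i\}\subseteq K$. The laws at adjacent vertices satisfy 1-GDP. Their total variation distance is thus at most that between $\mathcal N(0,1)$ and $\mathcal N(1,1)$, which is below $1/2$.

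For every real $y$, we have $y^2+(y\mp a_i)^2\ge a_i^2/2$. Integrate this against the minimum of the two laws on an edge in direction $i$. The two mean squared errors in coordinate $i$ then sum to at least $a_i^2/4$. Averaging over the vertices and summing over $i$ gives a mean squared error of at least $\|a\|^2/8=R_c(z)^2/8$. ∎
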